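\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{wid}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}#1\end{minipage}}\end{center}}

\title{Linear Convergence of Frank-Wolfe Algorithms\\ with a Linear Oracle of Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

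\begin{abstract}
The known global linear rates for the Frank-Wolfe algorithm with away-steps require the linear subproblems to be solved exactly, or with an error that tends to zero. We show that a fixed relative error can be tolerated, wherever the optimum lies. If the error is polynomially small in terms of the dimension and the pyramidal width of the domain, a new rule for choosing the queries recovers the affine invariant rate of Lacoste-Julien and Jaggi per oracle call, up to five percent in the exponent and a polynomial number of additional calls. At a polynomial cost per iteration, linear convergence persists up to the ratio of the pyramidal width to the diameter. This threshold is sharp.
\end{abstract}

The Frank-Wolfe method \cite{FW} minimizes a convex function over a polytope while accessing the polytope only through a linear minimization oracle. With the away-steps of Wolfe \cite{Wolfe}, it converges linearly on smooth, strongly convex objectives. Lacoste-Julien and Jaggi \cite[Theorem 7]{LJ13} proved this with a constant that is affine invariant and does not depend on the position of the optimum.

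This guarantee asks more and more of the oracle as the iterates improve. When the optimum is on the boundary, the gradient typically stays away from zero while the gap tends to zero, so the linear subproblems must be solved to an ever growing number of digits. An approximation scheme run at a fixed tolerance does not provide these digits, and neither does a solver that accepts only small integer costs. With such an oracle the algorithm can stall short of the optimum. We show that this can be avoided by changing the questions put to the oracle.

\paragraph{Contributions.}
We remove the assumption of an exact oracle from the theorem of \cite{LJ13}. Our oracle may return any vertex whose error is at most a fixed fraction $\eta$ of the range of the queried linear function.

First, if $\eta$ is below a polynomial threshold that depends only on the domain, the away-steps algorithm with our query rule has error at most $h_0\exp(-\rho(N-N_0)/2.1)$ after $N$ oracle calls (Theorem~\ref{thm:main}). Here $h_0$ is the initial error, $N_0$ is polynomial and depends only on the domain, and $\rho$ is the constant in the exact-oracle bound $h_0\exp(-\rho N/2)$ of \cite{LJ13}.

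Second, let $\delta$ and $\Delta$ be the pyramidal width and the diameter. Linear convergence, at a polynomial cost per iteration, is possible for every $\eta\le 1/4$ with $\eta<\delta/\Delta$ (Theorem~\ref{thm:sharp}). At $\eta=\delta/\Delta$, no algorithm can guarantee convergence (Proposition~\ref{prop:lower}).

The improvement is in the hypothesis on the oracle; the constant $\rho$ itself is not improved. Unlike the original algorithm, ours needs a lower bound on the width, and we have not optimized the degrees of the polynomials.

\paragraph{Related Work.}
The analysis of \cite{LJ13} builds on \cite{GM} and was extended to other variants in \cite{LJ15}. Its geometric constant was identified with the facial distance in \cite{PR} and localized to the optimal face in \cite{PR,WPP}. Rates governed by the dimension of that face are obtained in \cite{Garber26} from an exact oracle for faces. Cutting-plane methods also have a logarithmic dependence on the target accuracy \cite{NOR}. By Proposition~\ref{prop:lower}, however, no method tolerates a fixed oracle error on all polytopes.

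Inexact oracles have been studied in three forms. Additive errors must vanish \cite{Jaggi}, or else they remain in the final bound \cite{FG}. Oracles that attain a fixed fraction of the current gap preserve linear rates, as shown in \cite[Appendix A]{LJ13} for interior optima and in \cite{PNAJ} for away-steps; the weak separation oracles of \cite{BPZ} are similar. Their error vanishes with the gap. Finally, approximation algorithms give guarantees relative to a scaled optimum \cite{Garber17,HHLL}. We know of no earlier linear rate, valid for every position of the optimum, under an error that does not vanish.

Using an approximate solution to confine the optimum to a smaller face is an idea of Tardos \cite{Tardos}; see also \cite{FT,EV,DNV,DVZ}. These works rely on explicit constraints, on integrality, or on an exact separation oracle. Here the faces have to be reconstructed from inexact answers, and the cost has to be amortized along a moving gradient. We also use barycentric spanners \cite{AK}, an iteration of Gilbert's type \cite{Gilbert}, and the reduction of optimization to membership \cite{GLS}.

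\section{Away-Steps, and Oracles of Fixed Accuracy}

We consider the problem $\min_{x\in\D}f(x)$, where $f:\R^n\to\R$ is convex and differentiable, and $\D\subset\R^n$ is a polytope of dimension $n\ge1$ with vertex set $\V$. A polytope of lower dimension is treated within its affine hull, which we then assume known. We assume no inequality description and no integrality, and we work in exact real arithmetic. For a set $G$, $\lin G$ denotes the linear space parallel to $\aff G$.

\algbox{\textbf{Algorithm 1: Frank-Wolfe with away-steps.}
Start at a vertex $x_0$, and maintain a convex combination $x_k=\sum_{v\in\V}\alpha_v v$. For $k=0,1,\dots$:
\begin{enumerate}
\item Let $y_k=\nabla f(x_k)$, and let $v_k$ maximize $\ip{y_k}{v}$ among the vertices with $\alpha_v>0$.
\item Obtain a vertex $s_k$, and put $\hat g_k=\ip{y_k}{v_k-s_k}$. If $\hat g_k\le0$, set $x_{k+1}=x_k$ and skip the remaining steps.
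\item Let $d_k$ be whichever of $s_k-x_k$ and $x_k-v_k$ has the smaller inner product with $y_k$. Put $\gamma_{\max}=1$ in the first case and $\gamma_{\max}=\alpha_{v_k}/(1-\alpha_{v_k})$ in the second.
\item Let $x_{k+1}$ minimize $f$ over $\{x_k+\gamma d_k:0\le\gamma\le\gamma_{\max}\}$, and update the weights accordingly.
\end{enumerate}}

A step along $x_k-v_k$ with $\gamma=\gamma_{\max}$ is a \emph{drop step}. We write
\[
h_k=f(x_k)-\min_{\D}f,\qquad g_k=\max_{s\in\D}\ip{y_k}{v_k-s}.
\]
Convexity gives $h_k\le g_k$. An exact oracle achieves $\hat g_k=g_k$.

\paragraph{Fixed Accuracy.}
Let $\wid(y)=\max_{x\in\D}\ip yx-\min_{x\in\D}\ip yx$. An oracle $\Or$ has \emph{accuracy} $\eta$ if for every query $y$ it returns a vertex with
\begin{equation}\label{eq:oracle}
\ip{y}{\Or(y)}\le\min_{x\in\D}\ip yx+\eta\,\wid(y).
\end{equation}
The answers may be adversarial and may depend on earlier queries. The definition involves no norm.

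\begin{remark}
For every $\eta\in(0,1)$, the usual choice $s_k=\Or(y_k)$ can fail on the unit square. Take $f(x)=\frac12\|x-(\eta,-1)\|^2$ and $x_0=(0,0)$. The gradient is $(-\eta,1)$, so $x_0$ is an admissible answer, and the error stays at $\eta^2/2$ forever.
\end{remark}

\section{Affine Invariant Measures of the Objective and the Domain}

\paragraph{Smoothness and Strong Convexity.}
We assume that there are constants $0<\mu\le C$ such that
\begin{align}
f(x+\gamma(s-x))&\le f(x)+\gamma\ip{\nabla f(x)}{s-x}+\tfrac{\gamma^2}{2}C
&&\text{for }x,s\in\D,\ \gamma\in[-1,1],\label{eq:C}\\
2\mu h_k&\le g_k^2&&\text{for all }k,\label{eq:mu}
\end{align}
and we put $\rho=\mu/(4C)$. The algorithm needs neither constant.

The curvature $C=C_f^{\mathsf A}$ and the geometric strong convexity constant $\mu=\mu_f^{\mathsf A}$ of \cite{LJ13} satisfy these conditions whenever $C_f^{\mathsf A}<\infty$ and $\mu_f^{\mathsf A}>0$ \cite[Appendix B.2]{LJ13}. The proof of \eqref{eq:mu} given there applies to any point and any active set, however they were produced. For this choice, $\rho$ is the constant $\rho_f^{\mathsf A}$ of that paper. Any better constant in \eqref{eq:mu}, such as one localized to the optimal face, can be used instead.

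\paragraph{Pyramidal Width.}
The \emph{facial distance} of $\D$ in a given norm is
\[
\min_F\ \dist\big(F,\conv(\V\setminus F)\big),
\]
where $F$ ranges over the nonempty proper faces. In a Euclidean norm it equals the pyramidal width \cite{PR}, and we use only this description.

\paragraph{Relative Width.}
Let $\omega\in(0,1]$ be the facial distance in the norm whose unit ball is $\D-\D$. If $\D$ has facial distance $\delta$ and diameter $\Delta$ in any norm, then $\|z\|\le\Delta\|z\|_{\D-\D}$, and hence
\begin{equation}\label{eq:omega}
\omega\ge\delta/\Delta.
\end{equation}
The quantities $\eta$, $\rho$ and $\omega$ are all unchanged by invertible affine maps.

\section{Linear Convergence at the Rate of the Exact Oracle}\label{sec:main}

The oracle becomes useless when the gap is much smaller than the gradient. We show that a proper face containing all the exact answers can then be found. On that face, the normal component of the gradient is irrelevant, so it can be shortened until the oracle sees the tangential component again. Finding a face is expensive, but the face remains valid until the gradient has moved by a large multiple of the gap.

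Throughout this section and Appendix~\ref{app:main}, $M$ is a number known to the algorithm, $t=1/M$, and
\begin{equation}\label{eq:M}
M\ge128\,n^3/\omega,\qquad \eta\le M^{-8}.
\end{equation}

\paragraph{Normal Coordinates.}
We begin with a change of variables, which requires only $\eta\le1/4$.

\begin{lemma}\label{lem:round}
With at most $11n^3$ calls one can find $n+1$ affinely independent vertices, and affine coordinates in which $\D$ has Euclidean diameter at most $1$ and contains the ball of radius $r=1/(16n^2)$ around $(r,\dots,r)$.
\end{lemma}

From now on $\|\cdot\|$ is the Euclidean norm in these coordinates. Since $\D-\D$ contains the ball of radius $2r$ around the origin,
\begin{equation}\label{eq:normal}
\frac{\|y\|}{8n^2}\le\wid(y)\le\|y\|,
\qquad\text{and the facial distance is at least }2r\omega\ge16nt.
\end{equation}

\paragraph{Descriptions of Faces.}
A \emph{description} of a face $G$ consists of vertices that span $\aff G$, together with a vector $\ell\perp\lin G$ such that $\|\ell\|\le1$ and
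\[
\ip{\ell}{v-u}\ge15t^2\qquad\text{for all }u\in G,\ v\in\V\setminus G.
\]
The polytope $\D$ itself is described with $\ell=0$. Given a description, we put $\Or_G(c)=\Or(\ell+t^2c)$.

\begin{lemma}\label{lem:face}
If $\|c\|\le2$, then $s=\Or_G(c)$ lies in $G$, and $\ip cs\le\min_{x\in G}\ip cx+2t^6$.
\end{lemma}

\begin{lemma}[Narrowing]\label{lem:narrow}
Let $G$ be a described face, $P$ the orthogonal projection onto $\lin G$, and $b\in\lin G\setminus\{0\}$. With at most $n^2M^2/10$ calls one can describe a face $F\subsetneq G$ that contains all minimizers of $\ip y\cdot$ over $G$, for every $y$ with $\|Py-b\|\le t^2\|b\|$.
\end{lemma}

\algbox{\textbf{Algorithm 2: Choice of $s_k$.}
Keep from one iteration to the next a chain of described faces $\D=G_0\supsetneq\dots\supsetneq G_m$ and vectors $b_0,\dots,b_{m-1}$. Initially $m=0$. Let $P_i$ be the orthogonal projection onto $\lin G_i$.
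\begin{enumerate}
\item \emph{(Cut.)} If $\|P_iy_k-b_i\|>t^2\|b_i\|$ for some $i<m$, set $m$ to the least such $i$.
\item \emph{(Query.)} Let $b=P_my_k$. If $b=0$, return a stored vertex of $G_m$. Otherwise let $s=\Or_{G_m}(b/\|b\|)$, and return $s$ if $\ip{y_k}{v_k-s}\ge200\,t^6\|b\|$.
\item \emph{(Narrow.)} If $s$ was not returned, set $b_m=b$ and obtain $G_{m+1}$ from Lemma~\ref{lem:narrow} applied to $G_m$ and $b$. Increase $m$ by one and go to step 2.
\end{enumerate}}

\begin{theorem}\label{thm:main}
Suppose that $f$ satisfies \eqref{eq:C} and \eqref{eq:mu}, and that the oracle has accuracy $\eta\le M^{-8}$, where $M\ge128n^3/\omega$. Run Algorithm 1 in normal coordinates, with $s_k$ chosen by Algorithm 2. Let $N_k$ be the total number of oracle calls made to produce $x_k$. Then
\[
h_k\le h_0\exp\Big(-\frac{\rho}{2.1}\,\max\{k,\ N_k-M^3\}\Big).
\]
\end{theorem}

\paragraph{Interpretation.}
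The oracle needs $O(\log(2n/\omega))$ bits of accuracy, whatever the objective and the target error. The iterates are feasible, each iteration uses one gradient and one line search, and the remaining work takes polynomially many arithmetic operations.

\section{Linear Convergence up to the Pyramidal Width}

Much larger errors can be tolerated if each iteration may make polynomially many calls.

\begin{theorem}\label{thm:sharp}
Suppose that $f$ satisfies \eqref{eq:C} and \eqref{eq:mu}, and that in a given Euclidean norm $\D$ is known to have pyramidal width at least $\delta$ and diameter at most $\Delta$. Let the oracle have a known accuracy $\eta\le1/4$ with
\[
\zeta:=\delta/\Delta-\eta>0.
\]
Then the vertices $s_k$ in Algorithm 1 can be chosen, deterministically, so that
\[
h_k\le h_0\exp\Big(-\frac{\rho}{2.1}\,\max\Big\{k,\ \frac{N_k}{Q}-M^3\Big\}\Big),
\]
where $M=\lceil128n^3\Delta/\delta\rceil$ and $Q=\zeta^{-2}\,\mathrm{poly}\big(n,\log(\Delta/\delta)\big)$.
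\end{theorem}

The restriction $\eta\le1/4$ is automatic for $n\ge32$, because $\delta/\Delta\le\sqrt{2/n}$ \cite[Theorem 1.1]{DMPW}. As an example, the polytope of $m\times m$ doubly stochastic matrices, $m\ge3$, has diameter $\sqrt{2m}$ and pyramidal width at least $2/m$ \cite[Proposition 3.1]{DMPW}. An assignment solver of accuracy $m^{-3/2}$ therefore suffices.

\paragraph{Sharpness.}
The strict inequality $\eta<\delta/\Delta$ cannot be relaxed.

\begin{proposition}\label{prop:lower}
For each $\epsilon\in(0,1/4]$ there are two polygons, both of pyramidal width at least $\epsilon$ and diameter at most $1$, and a single oracle that has accuracy $\epsilon$ for both, such that a function $\frac12\|x-p\|^2$ has different minimizers on them. Hence no algorithm converges to the minimizer on both.
\end{proposition}

\paragraph{Linear Objectives.}
The same tools turn an approximate oracle into an exact one.

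\begin{corollary}\label{cor:exact}
Under the assumptions on the oracle and the domain in Theorem~\ref{thm:main}, any linear function can be minimized exactly over $\D$ with $M^3$ calls. Under those of Theorem~\ref{thm:sharp}, $QM^3$ calls suffice.
\end{corollary}

\begin{remark}
For a polynomial bound it is not enough that every vertex is the forced answer to some query. Let $n\ge2$ and $0<\eta\le1/(3n)$, and move one vertex $(a,0)$ of $[0,1]^n$ to $(a,-\eta)$. Each vertex is the only admissible answer to some query in $\{\pm1\}^n$. Yet the oracle may select its vertex as it would on the cube, since this errs by at most $\eta|y_n|$. A deterministic algorithm then needs at least $2^{n-1}-1$ calls in the worst case to minimize the last coordinate.
\end{remark}

\newpage
\appendix

\section{Linear Convergence with a Polynomially Small Oracle Error}\label{app:main}

\subsection{Consequences of the Pyramidal Width}

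Part (a) of the next lemma is due to \cite{PR}. For distances to affine hulls of faces, as in (b), see also \cite{Iom}. We include the short proofs.

\begin{lemma}\label{lem:geom}
Let $\D$ have facial distance at least $\delta$ in some Euclidean norm $|\cdot|$.
\begin{enumerate}
\item[(a)] For each convex combination $x=\sum_v\alpha_vv$ and each $p\in\D$, there is a convex combination $p=\sum_v\alpha'_vv$ with $\sum_v(\alpha_v-\alpha'_v)_+\le|p-x|/\delta$.
\item[(b)] A convex combination of vertices with total weight $\beta$ outside a nonempty face $F$ is at distance at least $\beta\delta$ from $\aff F$.
\item[(c)] Let $U$ be an affinely independent set of vertices with barycenter $u$, and let $F$ be the smallest face containing $U$. Then $F$ contains the ball in $\aff F$ of radius $\delta/(n+1)$ around $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a representation $\alpha'$ of $p$ that minimizes $\gamma=\sum_v(\alpha_v-\alpha'_v)_+$, and suppose $\gamma>0$. By linear programming duality for the constraints $\sum_v\alpha'_v(v,1)=(p,1)$, there is an affine function $\lambda$ such that each $\alpha'_v$ minimizes $(\alpha_v-\tau)_++\tau\lambda(v)$ over $\tau\ge0$. Hence $\lambda(v)\ge0$ for all $v$, with $\lambda(v)=0$ if $\alpha'_v>\alpha_v$ and $\lambda(v)\ge1$ if $\alpha'_v<\alpha_v$. So the vertices that gain weight lie in the face $F=\D\cap\{\lambda=0\}$, and those that lose weight lie outside it. Thus $p-x=\gamma(s-w)$ with $s\in F$ and $w\in\conv(\V\setminus F)$, which gives $|p-x|\ge\gamma\delta$.

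(b) Let $w$ be the combination, let $a\in\aff F$, and let $c$ be in the relative interior of $F$. For small $\tau>0$, the point $p=(1-\tau)c+\tau a$ lies in $F$, so all its representations are supported on $F$. The point $x=(1-\tau)c+\tau w$ has a representation with weight $\tau\beta$ outside $F$. By (a), $\tau\beta\le\tau|a-w|/\delta$.

(c) Each facet of $F$ misses a vertex of $U$, and this vertex has weight at least $1/(n+1)$ in $u$. Apply (b) to each such facet.
\end{proof}

In normal coordinates, \eqref{eq:normal} allows us to take $\delta=16nt$. The ball in (c) then has radius at least $8t$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We follow the construction of \cite{AK}. For an affine function $a$, the two queries $\pm\nabla a$ yield a vertex $s$ with
\[
|a(s)|\ge(1-2\eta)\max_{\D}|a|\ge\tfrac12\max_{\D}|a|.
\]
Let $q_0$ be any answer of the oracle. For $i=1,\dots,n$, choose a nonconstant affine function $a_i$ that vanishes at $q_0,\dots,q_{i-1}$, let $q_i$ be the vertex obtained for it, and rescale so that $a_i(q_i)=1$. The matrix $(a_i(q_j))_{i,j=1}^n$ is triangular with unit diagonal. In the coordinates $(a_1,\dots,a_n)$, the simplex with vertices $q_0,\dots,q_n$ therefore has volume $1/n!$, while $\D\subseteq[-2,2]^n$.

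Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of the current simplex. Make the two queries for each of $\lambda_1,\dots,\lambda_n$. If some answer $s$ has $|\lambda_i(s)|>2$, replace $q_i$ by $s$ and start again. Each replacement at least doubles the volume, so there are at most $\log_2(4^nn!)\le3n^2$ of them. The number of calls is at most $1+2n+2n(1+3n^2)\le11n^3$.

At the end, $|\lambda_i|\le4$ on $\D$ for $i=1,\dots,n$. In the coordinates $(\lambda_1,\dots,\lambda_n)/(8n)$, the diameter of $\D$ is at most $1$. Moreover, $\D$ contains the simplex $\{z\ge0:\sum_iz_i\le1/(8n)\}$, which contains the stated ball.
\end{proof}

\subsection{Reconstructing Faces from Inexact Answers}

Every query below has norm at most $2$. By \eqref{eq:normal}, its error is at most $2\eta\le2t^8$.

\begin{proof}[Proof of Lemma~\ref{lem:face}]
Let $u$ minimize $\ip c\cdot$ over $G$. By \eqref{eq:oracle},
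\[
\ip{\ell}{s-u}+t^2\ip c{s-u}\le2t^8.
\]
Hence $\ip\ell{s-u}\le2t^2+2t^8<15t^2$, and so $s\in G$. The first term therefore vanishes, and $\ip c{s-u}\le2t^6$.
\end{proof}

For an affinely independent set $U$ of vertices, a \emph{sweep around $a$} consists of the queries $a\pm te$, where $e$ runs through an orthonormal basis of $(\lin U)^\perp$. It costs at most $2n$ calls.

\begin{lemma}\label{lem:close}
Let $U$ be a nonempty affinely independent set of vertices, and suppose that the smallest face $F$ containing $U$ is not $\D$. Then $F$ can be described with at most $n^2M^2/16$ calls.
\end{lemma}

\begin{proof}
\emph{The procedure.} Let $u$ be the barycenter of the current set $U$, and let $\Pi$ be the orthogonal projection onto $(\lin U)^\perp$. We maintain a convex combination $w$ of vertices outside $\aff U$, initially undefined, and write $z=\Pi(w-u)$. Repeat the following two steps.
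\begin{enumerate}
\item[(i)] If $w$ is defined and $\|z\|<8t$, reduce its support to at most $n+1$ vertices by Carath\'eodory's theorem. Add a vertex of largest weight to $U$, and make $w$ undefined.
\item[(ii)] Let $\ell=z/\|z\|$ if $w$ is defined, and $\ell=0$ otherwise. Sweep around $\ell$ with $\Or$. If all answers lie in $\aff U$, output $(U,\ell)$. Otherwise take an answer $s\notin\aff U$. Set $w=s$ if $w$ was undefined, and replace $w$ by $w+\frac34\|z\|^2(s-w)$ if it was defined.
\end{enumerate}

\emph{The set $U$ stays in $F$.} In step (i) we have $\dist(w,\aff F)\le\|z\|<8t$. By Lemma~\ref{lem:geom}(b), the weight of $w$ outside $F$ is less than $1/(2n)\le1/(n+1)$. So the added vertex lies in $F$. It lies outside $\aff U$, so $U$ remains affinely independent. Since $\dim F<n$, the set $U$ takes at most $n$ different values.

\emph{Number of calls.} Consider a sweep in which $w$ is defined, so that $8t\le\|z\|\le1$. Comparing an answer $s$ with $u\in\D$ gives
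\[
\ip\ell{s-u}\le t+2t^8\le2t\le\|z\|/4.
\]
Thus $\ip z{\Pi(s-w)}\le-\frac34\|z\|^2$. As $\|s-w\|\le1$, the updated vector $z'$ satisfies
\[
\|z'\|^2\le\|z\|^2-\tfrac{9}{16}\|z\|^4.
\]
So $\|z\|^{-2}$ starts at $1$ or more, grows by at least $1/2$ per sweep, and is at most $M^2/64$ in each such sweep. Counting also the sweep with $\ell=0$, there are at most $M^2/32$ sweeps for each value of $U$. The total is at most $n\cdot2n\cdot M^2/32$ calls.

\emph{The output is a description.} In the last sweep, each function $\ip{\ell\pm te}{\,\cdot-u}$ vanishes at the answer. It is therefore at least $-2t^8$ on $\D$. Choosing the best $e$ and the best sign gives
\begin{equation}\label{eq:margin}
\ip\ell{x-u}\ge\frac{t}{\sqrt n}\,\dist(x,\aff U)-2t^8\qquad\text{for all }x\in\D.
\end{equation}
Suppose that $\aff U\ne\aff F$, and take a unit vector $d\in\lin F$ orthogonal to $\lin U$. By Lemma~\ref{lem:geom}(c), both points $u\pm8td$ lie in $F$. Adding \eqref{eq:margin} for these two points gives $0\ge16t^2/\sqrt n-4t^8$, which is false because $\sqrt n\le M$. Hence $\aff U=\aff F$.

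A vertex $v\notin F$ is at distance at least $16nt$ from $\aff F$, by Lemma~\ref{lem:geom}(b). So \eqref{eq:margin} gives $\ip\ell{v-u}\ge15t^2$. Finally, $\ell\perp\lin F$ and $\|\ell\|\le1$ by construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
Let $a=b/\|b\|$, let $v_a$ minimize $\ip a\cdot$ over $G$, and put $\sigma(x)=\ip a{x-v_a}$, so that $\sigma\ge0$ on $G$. Start with $U=\{\Or_G(a)\}$. Sweep around $a$ with $\Or_G$. If some answer lies outside $\aff U$, add one such answer to $U$ and sweep again. Otherwise stop. Let $F\subseteq G$ be the smallest face containing $U$, and let $u$ be the barycenter of $U$.

\emph{The face $F$ is smaller than $G$.} By Lemma~\ref{lem:face}, every answer $s$ has $\sigma(s)\le t+2t^6\le2t$. Hence $\sigma(u)\le2t$. If $F=G$, then Lemma~\ref{lem:geom}(c) gives $u-8ta\in G$. But $\sigma(u-8ta)\le-6t<0$, a contradiction. In particular $|U|\le n$, and there are at most $n$ sweeps.

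\emph{The face $F$ contains the minimizers.} Suppose that $\|Py-b\|\le t^2\|b\|$, and let $v$ be a vertex minimizing $\ip y\cdot$ over $G$. Since $\ip{Py}{v-v_a}\le0$,
\[
\|b\|\,\sigma(v)\le\ip{b-Py}{v-v_a}\le t^2\|b\|.
\]
In the last sweep, the answer $s$ to $a\pm te$ lies in $\aff U$. By Lemma~\ref{lem:face},
\[
\pm t\ip e{u-v}=\pm t\ip e{s-v}\le\sigma(v)-\sigma(s)+2t^6\le2t^2.
\]
It follows that $\dist(v,\aff F)\le\dist(v,\aff U)\le2t\sqrt n<16nt$. By Lemma~\ref{lem:geom}(b), $v\in F$.

Now describe $F$ by Lemma~\ref{lem:close}. The total number of calls is at most $1+2n^2+n^2M^2/16\le n^2M^2/10$.
\end{proof}

\subsection{Convergence Analysis}

\paragraph{Cost of the Query Rule.}
We first bound the number of calls in terms of the distance travelled by the gradient.

\begin{lemma}\label{lem:cost}
Algorithm 2 returns a vertex with $g_j\le1.01\,\hat g_j$ in every iteration $j$. Let $\theta_0\ge\dots\ge\theta_{k-1}>0$ satisfy $\theta_j\le g_j$, and put $W=\sum_{j<k}\|y_{j+1}-y_j\|/\theta_j$. Then iterations $0,\dots,k-1$ make at most
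\[
k+\tfrac18n^3M^2+26\,n^4t^2\,W
\]
oracle calls.
\end{lemma}

\begin{proof}
\emph{Quality.} Whenever step 2 is reached in iteration $j$, we have $\|P_iy_j-b_i\|\le t^2\|b_i\|$ for all $i<m$. By Lemma~\ref{lem:narrow} and induction on $i$, the face $G_m$ contains all minimizers of $\ip{y_j}\cdot$ over $\D$. If $b=0$, every vertex of $G_m$ is an exact minimizer. Otherwise Lemma~\ref{lem:face} gives
\[
g_j\le\ip{y_j}{v_j-s}+2t^6\|b\|.
\]
If $s$ is returned, this implies $g_j\le1.01\,\hat g_j$. If $s$ is rejected, it implies
\begin{equation}\label{eq:reject}
g_j<202\,t^6\|b\|.
\end{equation}
Each narrowing lowers the dimension, and $b=0$ when $G_m$ is a point. So $m\le n$, and the algorithm terminates.

\emph{Number of cuts.} Suppose that in iteration $j'$ the chain is cut at level $i$, and that the current vector $b_i=P_iy_j$ was set in iteration $j<j'$. By the test in step 1 and by \eqref{eq:reject},
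\[
\sum_{j\le l<j'}\|y_{l+1}-y_l\|\ge\|P_iy_{j'}-b_i\|>t^2\|b_i\|>\frac{\theta_j}{202\,t^4}.
\]
Since $\theta$ is nonincreasing, the indices in $[j,j')$ contribute more than $1/(202t^4)$ to $W$. For a fixed level $i$ these intervals are disjoint. There are at most $n$ levels, and hence at most $202\,nt^4W$ cuts.

\emph{Number of calls.} A cut removes at most $n$ faces, and $m\le n$ at the end. So there are at most $n+202\,n^2t^4W$ narrowings. Each costs at most $n^2M^2/8$ calls, including the rejected call that caused it. Apart from these, each iteration makes at most one call.
\end{proof}

\paragraph{Progress.}
The next lemma is the descent argument of \cite{LJ13}, stated for arbitrary vertices $s_j$.

\begin{lemma}\label{lem:descent}
Assume \eqref{eq:C}. The errors $h_j$ are nonincreasing, at most $k/2$ of the first $k$ steps are drop steps, and every other step satisfies
\[
h_j-h_{j+1}\ge\max_{0\le\gamma\le1}\Big(\gamma\,\frac{\hat g_j}2-\frac{\gamma^2}2C\Big).
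\]
\end{lemma}

\begin{proof}
Monotonicity follows from the line search. A drop step removes an active vertex, and any other step adds at most one. The active set starts with one element and is never empty, which gives the count.

The inequality is trivial if $\hat g_j\le0$. Otherwise $-\ip{y_j}{d_j}\ge\hat g_j/2$, because the two candidate directions sum to $s_j-v_j$. Moreover, $f(x_{j+1})\le f(x_j+\gamma d_j)$ for all $\gamma\in[0,1]$. This is clear for a step towards $s_j$. For an away step that stops before $\gamma_{\max}$, convexity shows that $x_{j+1}$ is optimal on the whole ray. Now apply \eqref{eq:C}.
\end{proof}

\paragraph{Movement of the Gradient.}
The gradient can move far only in a step that makes large progress. This holds for drop steps as well.

\begin{lemma}\label{lem:move}
Assume \eqref{eq:C}. Every step satisfies $\wid(y_{j+1}-y_j)\le2\sqrt{2C(h_j-h_{j+1})}$.
\end{lemma}

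\begin{proof}
We adapt the usual proof of co-coercivity. The function
\[
\phi(x)=f(x)-f(x_{j+1})-\ip{y_{j+1}}{x-x_{j+1}}
\]
is nonnegative on $\R^n$. By \eqref{eq:C}, $\phi(x_j)\le C/2$. The line search gives $\ip{y_{j+1}}{x_j-x_{j+1}}\ge0$, and hence also $\phi(x_j)\le h_j-h_{j+1}$. For $s\in\D$ and $|\gamma|\le1$, \eqref{eq:C} yields
\[
0\le\phi\big(x_j+\gamma(s-x_j)\big)\le\phi(x_j)+\gamma\ip{y_j-y_{j+1}}{s-x_j}+\tfrac{\gamma^2}2C.
\]
Take $\gamma=\pm\sqrt{2\phi(x_j)/C}$, or let $\gamma\to0$ from both sides if $\phi(x_j)=0$. This gives $|\ip{y_j-y_{j+1}}{s-x_j}|\le\sqrt{2C\phi(x_j)}$ for every $s\in\D$, and the claim follows.
\end{proof}

\paragraph{Linear Convergence Proof.}
We now combine the three estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $h_k>0$. Put $\Lambda=\rho^{-1}\ln(h_0/h_k)$. We must show that $k\le2.1\Lambda$ and $N_k\le M^3+2.1\Lambda$.

\emph{Iterations.} By Lemmas~\ref{lem:cost} and~\ref{lem:descent}, a step that is not a drop step satisfies
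\[
h_j-h_{j+1}\ge\min\Big\{\frac{\hat g_j^2}{8C},\frac{\hat g_j}4\Big\}
\ge\frac1{1.01^2}\min\Big\{\frac{g_j^2}{8C},\frac{g_j}4\Big\}
\ge\frac{\rho\,h_j}{1.01^2}.
\]
The last inequality uses \eqref{eq:mu}, $g_j\ge h_j$ and $\rho\le1/4$. At least $k/2$ steps are of this kind, so $k\le2.05\,\Lambda$.

\emph{Distance travelled by the gradient.} Put $\theta_j=\sqrt{2\mu h_j}$. This sequence is nonincreasing, and $\theta_j\le g_j$ by \eqref{eq:mu}. By \eqref{eq:normal} and Lemma~\ref{lem:move},
\[
\frac{\|y_{j+1}-y_j\|}{\theta_j}\le8n^2\sqrt{\frac{h_j-h_{j+1}}{\rho\,h_j}}.
\]
Since $\sum_{j<k}(h_j-h_{j+1})/h_j\le\ln(h_0/h_k)$, the Cauchy-Schwarz inequality gives
\[
W\le8n^2\sqrt{k\Lambda}\le12n^2\Lambda.
\]

\emph{Oracle calls.} By Lemmas~\ref{lem:round} and~\ref{lem:cost}, and because $n^3t\le1/128$,
\[
N_k\le11n^3+\tfrac18n^3M^2+k+312\,n^6t^2\Lambda\le M^3+(2.05+0.02)\,\Lambda.\qedhere
\]
\end{proof}

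\section{Linear Convergence up to the Sharp Threshold}

\subsection{Amplifying the Accuracy of the Oracle}

The idea is that the unmodified away-steps algorithm does not stall when it approximates a point that belongs to $\D$. This gives a membership test, from which a more accurate oracle can be built.

We use the following form of a theorem of Yudin and Nemirovski \cite[Theorem 4.3.2 and Corollary 4.3.11]{GLS}. Let $K\subset\R^n$ be a convex body with a known rational inscribed ball and a known rational enclosing ball. A \emph{weak membership oracle} takes rational $p$ and $\xi'>0$. It correctly asserts either that $\dist(p,K)\le\xi'$, or that the $\xi'$-ball around $p$ is not contained in $K$. Given this oracle, a rational vector $c$, and a rational $\xi>0$ smaller than the inscribed radius, a deterministic algorithm finds a point $p$ such that $\dist(p,K)\le\xi$ and
\[
\ip cp\le\ip cx+\xi\qquad\text{for every }x\text{ whose }\xi\text{-ball is contained in }K.
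\]
The number of membership queries and their encoding lengths are polynomial in $n$ and in the encoding lengths of the two balls, of $c$ and of $\xi$.

\begin{lemma}\label{lem:amplify}
Under the assumptions of Theorem~\ref{thm:sharp}, and once normal coordinates are known, a call to an oracle of any accuracy $\eta'\in(0,1)$ can be simulated with $\zeta^{-2}\,\mathrm{poly}\big(n,\log(\Delta/\delta),\log(1/\eta')\big)$ calls to $\Or$.
\end{lemma}

\begin{proof}
Write $|\cdot|$ for the given Euclidean norm, and $\|\cdot\|$ for the norm of the normal coordinates. By Lemma~\ref{lem:geom}(c), $\D$ contains a $|\cdot|$-ball of radius $\delta/(n+1)$. Its $\|\cdot\|$-diameter is at most $1$, so $\|z\|\le n|z|/\delta$ for all $z$.

\emph{Membership.} Given $p$, run Algorithm 1 on the function $\frac12|x-p|^2$, with $s_j=\Or(y_j)$. In this paragraph, gradients and inner products are those of $|\cdot|$. Thus $y_j=x_j-p$, and \eqref{eq:C} holds with $C=\Delta^2$.

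Suppose that $p\in\D$ and $x_j\ne p$. By Lemma~\ref{lem:geom}(a), $y_j=\gamma(w-s)$, where $s\in\D$, the point $w$ is a convex combination of active vertices, and $0<\gamma\le|y_j|/\delta$. Hence $g_j\ge\ip{y_j}{w-s}=|y_j|^2/\gamma\ge\delta|y_j|$, and
\[
\hat g_j\ge g_j-\eta\Delta|y_j|\ge\zeta\Delta|y_j|.
\]
Use the step size $\zeta|y_j|/(2\Delta)\le1$ in Lemma~\ref{lem:descent}. It shows that each step other than a drop step multiplies $|x_j-p|^2$ by at most $1-\zeta^2/4$. So for $p\in\D$,
\begin{equation}\label{eq:member}
\|x_T-p\|\le\frac{n\Delta}{\delta}\,e^{-\zeta^2T/16}.
\end{equation}
For an arbitrary $p$ and $\xi'\in(0,1)$, run $T=\lceil16\zeta^{-2}\ln(n\Delta/(\delta\xi'))\rceil$ steps. If $\|x_T-p\|\le\xi'$, then $p$ is within $\xi'$ of $\D$. Otherwise $p\notin\D$, by \eqref{eq:member}. This is a weak membership oracle.

\emph{Optimization.} We return to normal coordinates, and write $o=(r,\dots,r)$ for the center of the inscribed ball. Let $y$ be a query, which we may assume to have $\|y\|=1$. Choose a rational $\xi\in[\eta'r^2/6,\ \eta'r^2/3]$ and a rational $c$ with $\|c\|\le1$ and $\|c-y\|\le\xi$, both of polynomial encoding length. Put $\tau=\xi/r$, and let $p$ be the point given by the theorem quoted above.

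For every $x\in\D$, the $\xi$-ball around $(1-\tau)x+\tau o$ lies in $\D$. Therefore
\[
\ip cp\le\min_{x\in\D}\ip cx+\tau+\xi.
\]
For the same reason, the point $p'=(1-\tau)p+\tau o$ lies in $\D$. It satisfies $\|p'-p\|\le2\tau$.

\emph{Extracting a vertex.} By \eqref{eq:member}, one more run produces an explicit convex combination of vertices within $\xi$ of $p'$. Let $s$ minimize $\ip c\cdot$ among these vertices. Then $\ip cs\le\min_{\D}\ip c\cdot+3\tau+2\xi$, and hence
\[
\ip ys-\min_{x\in\D}\ip yx\le3\tau+3\xi\le6\tau\le2r\eta'\le\eta'\wid(y).
\]
In total there are polynomially many runs, each with $\log(1/\xi')$ polynomially bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $\eta\le1/4$, Lemma~\ref{lem:round} applies to the given oracle. By \eqref{eq:omega}, the stated $M$ satisfies $M\ge128n^3/\omega$. Lemma~\ref{lem:amplify} simulates an oracle of accuracy $M^{-8}$ at a cost of at most $Q$ calls per query. Apply Theorem~\ref{thm:main} to the simulated oracle.
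\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
To minimize $\ip y\cdot$, start with $G=\D$. While the projection $b$ of $y$ onto $\lin G$ is nonzero, replace $G$ by the face given by Lemma~\ref{lem:narrow}. All minimizers remain in $G$. After at most $n$ rounds, $\ip y\cdot$ is constant on $G$, and any stored vertex of $G$ is optimal. This takes at most $11n^3+n^3M^2/10\le M^3$ calls. The second claim follows from Lemma~\ref{lem:amplify}.
\end{proof}

\subsection{Failure at the Threshold}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In the standard Euclidean plane, let
\[
p=(0,\epsilon),\qquad
T=\conv\{(\sqrt\epsilon,0),\ (-\sqrt\epsilon,0),\ (0,\epsilon-1)\},\qquad
K=\conv(T\cup\{p\}).
\]
The distances between the four points are $1$, $2\sqrt\epsilon$, $\sqrt{\epsilon+\epsilon^2}$ and $\sqrt{1-\epsilon+\epsilon^2}$. So both polygons have diameter at most $1$.

Each of the four points is separated from the other three by a coordinate axis, and is at distance at least $\epsilon$ from that axis. The distance between two disjoint segments in the plane is attained at an endpoint of one of them. Hence both polygons have facial distance at least $\epsilon$.

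Let $\Or(y)$ be a vertex of $T$ that minimizes $\ip y\cdot$ over $T$. This oracle is exact for $T$, and its answers are also vertices of $K$. Since $(0,0)\in T$, its error on $K$ is at most $\epsilon|y_2|$. Since $K$ contains a vertical segment of length $1$, we have $\wid(y)\ge|y_2|$ on $K$. So the oracle has accuracy $\epsilon$ for $K$.

The function $\frac12\|x-p\|^2$ is minimized at $p$ on $K$ and at $(0,0)$ on $T$. An algorithm receives the same information in both cases, so its iterates cannot converge to the minimizer in both.
\end{proof}

\end{document}
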